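# Robust Estimation of Covariance and Precision Matrices beyond the Entrywise Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the covariance matrix $\Sigma$ and the precision matrix $\Omega$ of a random vector in $\mathbb R^p$ from $n$ independent copies, assuming only that each coordinate has $2+\delta$ moments, $0<\delta\le2$. Put $\kappa=\delta/(2+\delta)$. Huber-type estimators have entrywise error of order $(\log p/n)^\kappa$. This gives spectral error of order $d(\log p/n)^\kappa$ when $\Omega$ has $d$ nonzero entries per row.

We show that the bias of Huber truncation is small in a factorization norm, and deduce the same rate for $\Sigma$ in a stronger norm. Using this, we construct an estimator of $\Omega$ from polynomially many semidefinite programs. It always attains the earlier spectral rate. For almost every graph of average degree $d$, with $\log p\le d\le p/8$, it attains
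$$\sqrt d\,(d\log p/n)^\kappa ,$$
which is smaller by a power of $d$ for every $\delta<2$. The graph is unknown and no distributional assumption is added. The general bound depends on an expansion parameter of the graph, and we prove a matching minimax lower bound. We also show that no polynomial gain is possible in the matrix $L_1$ norm.

## 1 Introduction

Discriminant analysis, graphical modelling and many other procedures need an estimate of a large covariance matrix or its inverse. When the dimension exceeds the sample size, some structure is required, and sparsity is the usual choice. Under light tails the problem is well understood. Bickel and Levina [2] analysed thresholding, Cai, Liu and Luo [3] introduced CLIME, and the minimax rates were found in [4, 5].

For heavy tails, Zhu [1] estimated each entry of $\Sigma$ with the Huber loss and inserted the result into CLIME. The resulting estimator is called RCLIME. Let $\mathcal U(M,s,q)$, $0\le q<1$, be the class of positive definite matrices with $\|\Omega\|_{L_1}\le M$ and $\max_i\sum_j|\omega_{ij}|^q\le s$. Theorems 1–4 of [1] give, with high probability,
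$$\|\hat\Sigma-\Sigma\|_\infty\lesssim\Big(\frac{\log p}{n}\Big)^{\kappa},\qquad \|\hat\Omega-\Omega\|_2\lesssim M^{2-2q}s\Big(\frac{\log p}{n}\Big)^{\kappa(1-q)}.\tag{1}$$

The closest published work is by Avella-Medina, Battey, Fan and Li [6], who combined robust pilot estimators with adaptive CLIME and also treated $2+\delta$ moments. Other precision estimators are paired with robust pilots in [7, 8], and entrywise truncation is extended to time series in [9, 10]. These analyses of sparse models rest on entrywise error bounds, and the exponent $\kappa$ cannot be improved even for a single mean [11]. Bounds that go beyond entrywise control, such as [12, 13], assume moments in every direction, which is a much stronger condition. We know of no spectral bound under coordinatewise moments that improves the linear factor $s$ in (1).

In this paper we improve both bounds in (1) under the moment conditions of [1]. Truncation produces a bias and a random error. We show that the bias is a matrix of inner products of short vectors. Such a matrix can imitate a clique, but it cannot imitate a well-spread sparse graph. We can therefore truncate harder, which reduces the random error, and remove most of the larger bias afterwards. This multiplies the spectral rate in (1) by
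$$(\chi/s)^{(1-q)(2-\delta)/(2+\delta)},$$
where $\chi\le s$ plays the role of a second eigenvalue of the graph. For random graphs $\chi$ is of order $\sqrt s$.

Several ingredients come from elsewhere. Separating a sparse matrix from one of low complexity is the idea of robust principal component analysis [14, 15]. Rademacher bounds for the factorization and trace norms are used in matrix completion [16]. El Karoui [17] measured sparsity through the spectrum of the graph. Our iteration follows the approximate separation oracle of Diakonikolas et al. [18], with a Polyak-type step. The row-by-row testing scheme in our lower bound is that of Cai and Zhou [4].

Section 2 defines the estimators and Section 3 states the results. Section 4 gives the proofs, with three lemmas proved in the appendix. Section 5 treats computation, and Section 6 discusses limitations.

## 2 Robust estimator

For a matrix $A$, we write $\|A\|_1$ and $\|A\|_\infty$ for the entrywise $\ell_1$ and maximum norms, and $\|A\|_{L_1}$ for the largest absolute column sum. The spectral, Frobenius and trace norms are $\|A\|_2$, $\|A\|_F$ and $\|A\|_{\rm tr}$. The factorization norm is
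$$\gamma_2(A)=\min\Big\{\max_i\|x_i\|\max_j\|y_j\|:\ A_{ij}=\langle x_i,y_j\rangle\text{ in some Hilbert space}\Big\}.$$
For a unit vector $u$ with nonnegative entries, put $|A|_u=\sum_{i,j}u_iu_j|A_{ij}|$. We use the convention $0^0=0$. The letters $c,C$ denote positive absolute constants.

Let $X_1,\dots,X_n$ be i.i.d. with mean $\mu$ and covariance $\Sigma$, where $n,p\ge2$. Our only distributional assumption is the following.

**(A)** For some $0<\delta\le2$, $\ \max_j\mathbb E|X_{1j}-\mu_j|^{2+\delta}\le K^{2+\delta}$.

Conditions (A1) and (A2) of [1] imply (A), with $\delta=2$ and $\delta<2$ respectively.

Let $\mathcal L$ be the set of powers of two in $[1,p]$. For $L\in\mathcal L$ define
$$\mathcal E_L=\{B+N:\ \gamma_2(B)\le L^{2\kappa},\ \|N\|_\infty\le L^{2\kappa-1}\}\subset\mathbb R^{p\times p}.$$
Let $\|\cdot\|_{(\delta)}$ be the norm whose unit ball is $\bigcap_{L\in\mathcal L}\mathcal E_L$. Fix $a>0$ and set
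$$n'=\lfloor n/2\rfloor,\qquad \epsilon=\frac{(a+4)\log p}{n'},\qquad \tau=6\delta^{-1/2}K^2\epsilon^\kappa,\qquad\lambda=4M^2\tau .$$

**Covariance matrix.** Let $\psi_h(x)=\operatorname{sgn}(x)\min(|x|,h)$ be the Huber score, and let $Y_k=(X_{2k}-X_{2k-1})/\sqrt2$. For $L\in\mathcal L$ put
$$(S_L)_{ij}=\frac1{n'}\sum_{k=1}^{n'}\psi_{h_L}(Y_{ki}Y_{kj}),\qquad h_L=K^2(L^2\epsilon)^{\kappa-1}.$$
Let $\hat\Sigma$ be any symmetric matrix such that
$$\hat\Sigma-S_L\in\tau\mathcal E_L\quad\text{for all }L\in\mathcal L.\tag{2}$$

**Precision matrix.** We impose the CLIME constraint in the new norm:
$$\mathcal F=\{\Theta=\Theta^T:\ \|\Theta\|_{L_1}\le M,\ \|\hat\Sigma\Theta-I\|_{(\delta)}\le2M\tau\}.$$
To choose a point of $\mathcal F$, define
$$\Phi(\Theta)=\max\big\{|\Theta|_u-|\Theta-D|_u:\ u\ge0,\ \|u\|_2=1,\ \|D\|_{(\delta)}\le\lambda\big\}.\tag{3}$$
This measures how much of $\Theta$ could be explained by estimation error.

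Start from any $\Theta_0\in\mathcal F$. Given $\Theta_k$, take a maximizing $u$ in (3) and set
$$G_k=\big(u_iu_j\operatorname{sgn}(\Theta_k)_{ij}\big)_{i,j},\qquad \Theta_{k+1}=\Pi_{\mathcal F}\big(\Theta_k-\tfrac12\Phi(\Theta_k)G_k\big),$$
where $\Pi_{\mathcal F}$ is the Frobenius projection. Let $J=\lceil72p\log(2p^2+2pK^2\lambda)\rceil$. The estimator $\hat\Omega$ is the iterate among $\Theta_0,\dots,\Theta_J$ with the smallest value of $\Phi$. If a constraint set is empty, the corresponding estimator is zero.

As in [1], the tuning uses $K$, $\delta$ and $M$. It uses no information about the graph or its sparsity.

## 3 Main results

### 3.1 Rates of convergence for the covariance matrix

**Theorem 1.** *Under (A), with probability at least $1-p^{-a}$,*
$$\|\hat\Sigma-\Sigma\|_{(\delta)}\le2\tau.\tag{4}$$

Since $\|\cdot\|_\infty\le2\|\cdot\|_{(\delta)}$, this contains the first bound in (1).

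For $\delta<2$ the new norm can be polynomially larger than the maximum norm. For example, let $H$ be a Hadamard matrix whose order $p$ is a power of four, so that $\|H\|_\infty=1$. Any decomposition $H=B+N$ satisfies
$$p^2=\langle H,B+N\rangle\le p^{3/2}\gamma_2(B)+p^2\|N\|_\infty$$
by Lemma 1(c) below. Taking $L=\sqrt p$ gives $\|H\|_{(\delta)}\ge p^{1/2-\kappa}/2$.

### 3.2 Rates of convergence for the precision matrix

Let $0\le q<1$, $b\ge0$ and $s/p\le\chi\le s$. The class $\mathcal V(M,s,\chi,q,b)$ consists of the positive definite $\Omega$ with $\|\Omega\|_{L_1}\le M$ that have the following property. There is a matrix $Q$ with $0\le Q_{ij}\le b$ and $\|Q\|_2\le s$ such that
$$\sum_{i,j}|\omega_{ij}|^q|T_{ij}|\le\sum_{i,j}Q_{ij}|T_{ij}|+\chi\|T\|_{\rm tr}\qquad\text{for all }T\in\mathbb R^{p\times p}.\tag{5}$$
When $q=0$ and $T$ is the indicator of a rectangle, (5) is the upper half of the expander mixing inequality, with edge densities $Q_{ij}$.

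These classes cover the class of [1]. Indeed, with $W=(|\omega_{ij}|^q)$, the left side of (5) is at most $\|W\|_2\|T\|_{\rm tr}\le\|W\|_{L_1}\|T\|_{\rm tr}$. Hence
$$\mathcal U(M,s,q)\subset\mathcal V(M,s,s,q,0).\tag{6}$$

**Theorem 2.** *Assume (A). Suppose that $\Omega\in\mathcal V(M,s,\chi,q,b)$ and $4b\le t^q$, where*
$$t=\lambda\,(\chi/s)^{(2-\delta)/(2+\delta)}.$$
*On the event (4), and hence with probability at least $1-p^{-a}$,*
$$\|\hat\Omega-\Omega\|_2\le192\,s\,t^{1-q}.\tag{7}$$
*On the same event, $\|\hat\Omega-\Omega\|_\infty\le2\lambda$ and $p^{-1}\|\hat\Omega-\Omega\|_F^2\le384\lambda st^{1-q}$.*

The estimator does not depend on $(s,\chi,q,b)$, so the best admissible choice applies. By (6), the choice $\chi=s$ recovers Theorems 3 and 4 of [1]. It even allows the largest row sum of $W$ to be replaced by $\|W\|_2$. For typical graphs, $\chi$ is much smaller.

**Theorem 3.** *Let $\mathcal G$ be a random graph on $p$ vertices with independent edges. Suppose that all edge probabilities are at most $1/4$ and all expected degrees are at most $d$, where $\log p\le d\le p$. With probability at least $1-p^{-2}$, the graph has the following property.*

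*For every distribution satisfying (A) whose precision matrix has $\|\Omega\|_{L_1}\le M$ and off-diagonal support in $\mathcal G$,*
$$\|\hat\Omega-\Omega\|_2\le C_{a,\delta}\,M^2K^2\sqrt d\,\Big(\frac{d\log p}{n}\Big)^{\delta/(2+\delta)}\tag{8}$$
*with probability at least $1-p^{-a}$.*

The edge probabilities may be unequal. The entries of $\Omega$ and the distribution may be chosen after the graph is drawn.

For fixed $M$ and $K$, bound (1) gives consistency when $n\gg d^{1+2/\delta}\log p$. Bound (8) needs only $n\gg d^{3/2+1/\delta}\log p$. With $2.5$ moments, for instance, $d^5$ becomes $d^{3.5}$.

The next result shows that (7) has the optimal dependence on $n,p,s,\chi,M$ and $K$.

**Theorem 4.** *There is an absolute constant $C_1$ with the following property. Put*
$$t_*=M^2K^2\Big(\frac\chi s\Big)^{1-2\kappa}\Big(\frac{\log p}n\Big)^\kappa,\qquad k=st_*^{-q},\qquad l=\frac{s^2}{\chi^2}.$$
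*Suppose that $MK^2\ge30$, $\chi\ge2M^q$, and*
$$C_1\log p\le l\le k/C_1,\qquad st_*^{1-q}\le M/\sqrt{\log p},\qquad p\ge\max(n^2,k^{12}).$$
*Then for every estimator $\tilde\Omega$ there is a distribution satisfying (A), with $\Omega\in\mathcal U(M,s,q)\cap\mathcal V(M,s,\chi,q,t_*^q/4)$, such that*
$$P\big(\|\tilde\Omega-\Omega\|_2\ge c\,s\,t_*^{1-q}\big)\ge1/3 .$$

We have $t_*\le t\le C_{a,\delta}t_*$, so Theorems 2 and 4 determine the minimax rate in this range. For $q=0$ the range of $\chi$ is $\sqrt{C_1s}\le\chi\le s/\sqrt{C_1\log p}$. The lower end gives the rate (8). The upper end shows that, over all of $\mathcal U(M,s,q)$, no estimator improves (1) by more than a power of $\log p$. A polynomial gain must therefore involve a further parameter such as $\chi$.

The spectral bounds for CLIME and RCLIME are proved by bounding the $L_1$ norm. That route cannot give (8), even when the graph is known.

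**Theorem 5.** *Let $\mathcal G$ be any graph with a vertex of degree $d\ge1$. Suppose that $MK^2\ge30$ and $dMK^2n^{-\kappa}\le1$. For every estimator $\tilde\Omega$ there is a distribution satisfying (A), with $\|\Omega\|_{L_1}\le M$ and off-diagonal support in $\mathcal G$, such that*
$$P\big(\|\tilde\Omega-\Omega\|_{L_1}\ge cM^2K^2d\,n^{-\kappa}\big)\ge1/3 .$$

## 4 Proofs of main results

**Lemma 1.**

*(a) $\|D\|_\infty\le2\|D\|_{(\delta)}$.*

*(b) For symmetric $P,P'$, we have $\|PDP'\|_{(\delta)}\le\|P\|_{L_1}\|P'\|_{L_1}\|D\|_{(\delta)}$.*

*(c) For a unit vector $u$, we have $\|\operatorname{diag}(u)B\operatorname{diag}(u)\|_{\rm tr}\le\gamma_2(B)$.*

*Proof.* Part (a) follows from $\|B\|_\infty\le\gamma_2(B)$ with $L=1$. If $B_{ij}=\langle x_i,y_j\rangle$, then $(PBP')_{ij}=\langle\sum_kP_{ik}x_k,\sum_kP'_{kj}y_k\rangle$. So the inequality in (b) holds for $\gamma_2$. It also holds for $\|\cdot\|_\infty$, and (b) follows. In (c), the matrix has entries $\langle u_ix_i,u_jy_j\rangle$, so its trace norm is at most $(\sum u_i^2\|x_i\|^2)^{1/2}(\sum u_j^2\|y_j\|^2)^{1/2}$. ∎

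The next lemma is the source of the improvement. It says that the usual entrywise bound on the truncation bias also holds in the factorization norm.

**Lemma 2.** *Let $Y$ be a random vector and let $B_{ij}=\mathbb E[Y_iY_j-\psi_h(Y_iY_j)]$. Then*
$$\gamma_2(B)\le(2\delta)^{-1/2}h^{-\delta/2}\max_j\mathbb E|Y_j|^{2+\delta}.$$

**Proof of Theorem 1.** We have $\mathbb EY_kY_k^T=\Sigma$ and $\mathbb E|Y_{kj}|^{2+\delta}\le4K^{2+\delta}$. Lemma 2 gives
$$\gamma_2(\Sigma-\mathbb ES_L)\le3\delta^{-1/2}K^2(L^2\epsilon)^\kappa\le\tau L^{2\kappa}.$$
Each summand of $(S_L)_{ij}$ is bounded by $h_L$. Its variance is at most
$$h_L^{1-\delta/2}\,\mathbb E|Y_{ki}Y_{kj}|^{1+\delta/2}\le4K^4(L^2\epsilon)^{2\kappa-1}.$$
By Bernstein's inequality, with probability at least $1-2p^{-a-4}$,
$$|(S_L-\mathbb ES_L)_{ij}|\le\sqrt8K^2\epsilon^\kappa L^{2\kappa-1}+\tfrac43h_L\epsilon\le\tau L^{2\kappa-1}.$$
There are at most $p^3$ triples $(i,j,L)$. So $\Sigma$ satisfies (2) with probability at least $1-p^{-a}$. In that case $\hat\Sigma-\Sigma\in2\tau\mathcal E_L$ for every $L$. ∎

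We next show that a small perturbation of $\Omega$ cannot substantially decrease any of the weighted $\ell_1$ norms.

**Lemma 3.** *Under the conditions of Theorem 2, put $e=32st^{1-q}$. For every nonnegative unit vector $u$ and every $D$ with $\|D\|_{(\delta)}\le2\lambda$,*
$$|\Omega+D|_u\ge|\Omega|_u+\tfrac12|D|_u-e .$$

*Proof.* Let $W_{ij}=|\omega_{ij}|^q$. Taking $T=uu^T$ in (5) gives
$$\textstyle\sum u_iu_jW_{ij}\le s+\chi\le2s.\tag{9}$$
Choose $L\in\mathcal L$ with $L\le s/\chi<2L$. Since $t=\lambda(\chi/s)^{1-2\kappa}$, we can write $D=B+N$ with
$$\gamma_2(B)\le2ts/\chi,\qquad\|N\|_\infty\le4t .$$
Apply (5) to $T=\operatorname{diag}(u)B\operatorname{diag}(u)$. By Lemma 1(c) and $|B_{ij}|\le|D_{ij}|+4t$,
$$\textstyle\sum u_iu_jW_{ij}|B_{ij}|\le b|D|_u+4t\,u^TQu+2st\le b|D|_u+6st .$$
Together with (9), this gives $\sum u_iu_jW_{ij}|D_{ij}|\le b|D|_u+14st$.

For each entry,
$$\min(|\omega_{ij}|,|D_{ij}|)\le W_{ij}|D_{ij}|^{1-q}\le W_{ij}\big(t^{1-q}+t^{-q}|D_{ij}|\big).$$
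Since $bt^{-q}\le1/4$, summing yields
$$\textstyle\sum u_iu_j\min(|\omega_{ij}|,|D_{ij}|)\le16st^{1-q}+\tfrac14|D|_u .$$
The lemma now follows from $|x+y|\ge|x|+|y|-2\min(|x|,|y|)$. ∎

**Proof of Theorem 2.** Assume (4). Since $\hat\Sigma\Omega-I=(\hat\Sigma-\Sigma)\Omega$, Lemma 1(b) shows that $\Omega\in\mathcal F$. For any $\Theta\in\mathcal F$,
$$\Theta-\Omega=\Omega(\Sigma-\hat\Sigma)\Theta+\Omega(\hat\Sigma\Theta-I).$$
Hence $\|\Theta-\Omega\|_{(\delta)}\le\lambda$, and so $\|\Theta-\Omega\|_\infty\le2\lambda$.

In particular $D=\Theta-\Omega$ is allowed in (3). Lemma 3 then gives $\Phi(\Theta)\ge\frac12|\Theta-\Omega|_u-e$ for all $u$. As $\Theta-\Omega$ is symmetric,
$$\|\Theta-\Omega\|_2\le\max_u|\Theta-\Omega|_u\le2\Phi(\Theta)+2e.\tag{10}$$

It remains to show that some iterate has $\Phi<2e$. Write $\Phi_k=\Phi(\Theta_k)$ and $r_k=\|\Theta_k-\Omega\|_F$. Suppose, to the contrary, that $\Phi_k\ge2e$ for all $k\le J$.

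Let $(u,D)$ be the maximizer in (3) at $\Theta_k$. Since $\|\Theta_k-D-\Omega\|_{(\delta)}\le2\lambda$, Lemma 3 gives $|\Theta_k-D|_u\ge|\Omega|_u-e$. Therefore
$$\langle G_k,\Theta_k-\Omega\rangle\ge|\Theta_k|_u-|\Omega|_u\ge\Phi_k-e\ge\Phi_k/2 .$$
Because $\|G_k\|_F\le1$, this implies $r_k\ge e$.

Projection onto the convex set $\mathcal F$ does not increase the distance to $\Omega$. Hence $r_{k+1}^2\le r_k^2-\Phi_k^2/4$. By (10), $r_k\le3\sqrt p\,\Phi_k$, so
$$r_{k+1}^2\le\Big(1-\frac1{36p}\Big)r_k^2 .$$
Since $r_0\le2p\lambda$, the choice of $J$ gives $r_J\le(p/\lambda+K^2)^{-1}$.

On the other hand, (9) gives $2s\ge\omega_{11}^q\ge\sigma_{11}^{-q}\ge K^{-2q}$. Also $t\ge\lambda/p$. Thus $e\ge\min(K^{-2},\lambda/p)>r_J$, a contradiction.

We conclude that $\Phi(\hat\Omega)<2e$, and (10) gives (7). Taking $u=p^{-1/2}(1,\dots,1)^T$ in (10) gives $p^{-1}\|\hat\Omega-\Omega\|_1\le6e$. Multiplying by the entrywise bound $2\lambda$ gives the Frobenius bound. ∎

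**Lemma 4.** *There is an absolute constant $C_2\ge1$ with the following property. Let $A$ be an $m\times m$ matrix, $m\ge2$, with independent $\{0,1\}$ entries. Suppose that all row and column sums of $\mathbb EA$ are at most $d$, where $d\ge\log m$. With probability at least $1-m^{-2}$,*
$$\|A-\mathbb EA\|_2\le C_2\sqrt d,\qquad \sup_{\|T\|_{\rm tr}\le1}\sum_{i,j}(A_{ij}-\mathbb EA_{ij})|T_{ij}|\le C_2\sqrt d.\tag{11}$$

**Proof of Theorem 3.** Let $A$ be the strictly upper triangular part of the adjacency matrix, and suppose that (11) holds. If $\Omega$ has off-diagonal support in $\mathcal G$, then $|\omega_{ij}|^0\le(I+A+A^T)_{ij}$. Apply (11) to $T$ and $T^T$, and use $\sum_i|T_{ii}|\le\|T\|_{\rm tr}$. This gives (5) with
$$q=0,\qquad Q=\mathbb E(A+A^T),\qquad b=\tfrac14,\qquad\chi=1+2C_2\sqrt d,\qquad s=\max(d,\chi).$$
Theorem 2 bounds the error by $192\lambda s^{2\kappa}\chi^{1-2\kappa}\le C\lambda d^{1/2+\kappa}$. ∎

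The lower bound needs one more estimate.

**Lemma 5.** *Let $R$ be a symmetric $m\times m$ matrix with $\|R\|_2\le2$, and let $l\ge1$. Let $S,S'$ be independent uniform subsets of $\{1,\dots,m\}$ of the same fixed size, at most $2l$. Put*
$$\Gamma=\big(\mathbf 1_S-\tfrac lm\mathbf 1\big)^TR\,\big(\mathbf 1_{S'}-\tfrac lm\mathbf 1\big).$$
*Then, for $0\le\beta\le\frac18\log m$,*
$$\mathbb E\exp(\beta|\Gamma|)\le\exp\{(12\beta+16)\,l^2m^{-1/4}\}.$$

**Proof of Theorem 4.** We use a random bipartite graph with an unknown sign on each row. The centred part of the graph will be visible only in a fraction $\alpha$ of the observations. The quadratic terms that arise from inverting $\Omega$ will be placed on an event that is unlikely to be observed at all.

*Step 1: parameters.* Let $c_0=1/(20C_2)$ and set
$$w=\Big\lfloor\frac{c_0k}l\Big\rfloor,\quad m=\Big\lfloor\frac p{2w}\Big\rfloor,\quad g=\frac{c_0^2wt_*}M,\quad\rho=\frac{c_0}{\sqrt l},\quad v=\frac g\rho,\quad\alpha=\frac{l\log p}n,\quad\alpha'=\frac1{100n}.$$
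We take $C_1$ large, which also forces $p$ to be large. The assumptions give
$$w\ge\frac{c_0k}{2l},\qquad m\ge p^{11/12},\qquad l\le p^{1/12},\qquad gl\le\frac{c_0^2}{\sqrt{\log p}},\qquad v\le c_0 .$$
Also $t_*=M^2K^2\alpha^\kappa/\sqrt l$. Since $\sqrt l\,t_*\le kt_*\le M$, we have $\alpha<1$.

*Step 2: the precision matrices.* Let $A$ be an $m\times m$ matrix of independent Bernoulli$(l/m)$ variables. Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs, independent of $A$. Let $\mathcal A$ be the event that (11) holds with $d=l$ and that all row and column sums of $A$ lie in $[l/2,2l]$. Lemma 4 and Chernoff's bound give $P(\mathcal A)\ge0.9$. Define
$$H=\begin{pmatrix}0&\operatorname{diag}(\sigma)A\\A^T\operatorname{diag}(\sigma)&0\end{pmatrix},$$
and define $\bar H$ in the same way with $\mathbb EA$ in place of $A$. Then $\|\bar H\|_2=l$. On $\mathcal A$ we have $\|H\|_2\le2l$ and $\rho\|H-\bar H\|_2\le1/20$.

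Let $V=(V_1,V_2)$ be a $p\times2m$ matrix, in two blocks of $m$ columns. Its columns are the indicators of disjoint groups of $w$ coordinates, divided by $\sqrt w$. Put
$$\Omega=\frac M2\big(I-gVHV^T\big).$$
On $\mathcal A$, this matrix is positive definite and $\|\Omega\|_{L_1}\le\frac M2(1+2gl)\le M$. Each row has at most $2lw$ nonzero off-diagonal entries, each of modulus at most $t_*$. Hence $\sum_j|\omega_{ij}|^q\le M^q+2c_0s\le s$, and $\Omega\in\mathcal U(M,s,q)$.

To check (5), split the support of each of the two off-diagonal blocks into $w^2$ copies of $A$ or $A^T$, according to the positions of the row and column within their groups. The trace norms of the corresponding $w^2$ submatrices of $T$ sum to at most $w\|T\|_{\rm tr}$. For rank-one $T$ this is the Cauchy–Schwarz inequality, and the general case follows from the singular value decomposition.

Now apply (11) to each copy. Let $Q$ equal $t_*^ql/m$ on the two blocks and zero elsewhere. Then (5) holds, because the coefficient of $\|T\|_{\rm tr}$ is at most
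$$M^q+2C_2w\sqrt l\,t_*^q\le\chi/2+\chi/10\le\chi .$$
Moreover $Q_{ij}\le t_*^q/4$ and $\|Q\|_2=lwt_*^q\le s$. So $\Omega$ lies in the required class.

*Step 3: the distributions.* Given $(A,\sigma)$, take independent variables $\eta\sim$ Bernoulli$(\alpha)$, $\eta'\sim$ Bernoulli$(\alpha')$, $Z\sim N(0,I_p)$, and
$$\zeta\sim N\big(0,(1-v)I+g\bar H\big),\quad\xi\sim N\big(0,I+\rho(H-\bar H)\big),\quad\xi'\sim N\big(0,g^2H^2(I-gH)^{-1}\big).$$
These covariance matrices are positive semidefinite on $\mathcal A$. Define
$$X=\sqrt{\frac2M}\Big\{\big[(I-VV^T)Z+V\zeta\big]+\sqrt{\frac v\alpha}\,\eta V\xi+\frac{\eta'}{\sqrt{\alpha'}}V\xi'\Big\}.\tag{12}$$
Since $v\rho=g$, the covariance of $X$ is
$$\frac2M\Big\{I+V\big[gH+g^2H^2(I-gH)^{-1}\big]V^T\Big\}=\Omega^{-1}.$$

The squared $L^{2+\delta}$ norm of a standard normal variable is at most 2. The diagonal entries of $H^2(I-gH)^{-1}$ are at most $4l$. So in any coordinate, the three terms of (12) have squared $L^{2+\delta}$ norms at most
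$$\frac6M\le\frac{K^2}5,\qquad\frac{4v}{Mw}\alpha^{-\kappa}=4c_0K^2,\qquad\frac{16g^2l}{Mw}(100n)^\kappa\le160c_0^4K^2 .$$
The square roots sum to less than $K$. Thus (A) holds.

*Step 4: no sign can be recovered.* Fix $i$. Condition on the other rows of $A$, on the other signs, and on the size of the support $S$ of row $i$. Let $\mathcal A_i\supset\mathcal A$ be the event that $|S|\le2l$ and that $A-\mathbb EA$, with row $i$ removed, has norm at most $C_2\sqrt l$. This event is determined by the conditioning. On it, the laws of $\zeta$ and $\xi$ are well defined for every $S$.

Let $P_\pm$ be the law of $n$ copies of $(Z,\zeta,\eta,\eta\xi)$ given $\sigma_i=\pm1$, averaged over $S$. Let $P_0$ be the corresponding law when coordinate $i$ of $\zeta$ and of $\xi$ is made independent of the other coordinates, with unchanged variance.

We use the Gaussian identity
$$\int\frac{dN(0,I+\Delta)\,dN(0,I+\Delta')}{dN(0,I)}=\det(I-\Delta\Delta')^{-1/2},\qquad\|\Delta\|_2,\|\Delta'\|_2<1 .$$
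Suppose that $\Delta$ and $\Delta'$ only couple one coordinate to the others, through vectors $\vartheta$ and $\vartheta'$. Then the right side equals $(1-\langle\vartheta,\vartheta'\rangle)^{-1}$. After whitening with respect to $P_0$, this gives
$$\int\frac{dP_\pm^2}{dP_0}=(1-y)^{-n}\;\mathbb E_{S,S'}\Big(1-\alpha+\frac\alpha{1-\rho^2\Gamma}\Big)^n .$$
The factor involving $y$ comes from $\zeta$, and $0\le y\le4(gl)^2/m\le1/m$. The variable $\Gamma$ is that of Lemma 5, where $R$ is a principal submatrix of the inverse covariance of the other coordinates of $\xi$. In particular $\|R\|_2\le2$ and $\rho^2|\Gamma|\le18c_0^2\le1/2$.

Apply Lemma 5 with $\beta=2n\alpha\rho^2=2c_0^2\log p$. We obtain
$$\int\frac{dP_\pm^2}{dP_0}\le e^{2n/m}\,\mathbb E\exp(\beta|\Gamma|)\le\exp\big\{2p^{-5/12}+(\log p+16)p^{-1/16}\big\}.$$
For large $p$, the total variation distance between $P_+$ and $P_-$ is therefore at most $0.02$.

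With probability at least $0.99$, the last term of (12) vanishes in all $n$ observations. The other terms are a fixed function of $(Z,\zeta,\eta\xi)$. Hence every estimator $\hat\sigma_i$ satisfies
$$P(\mathcal A,\ \hat\sigma_i=\sigma_i)\le0.52.\tag{13}$$

*Step 5: conclusion.* On $\mathcal A$, coordinate $i$ of $-V_1^T\Omega V_2\mathbf 1$ has sign $\sigma_i$ and modulus at least $Mgl/4$. Let $\hat\sigma$ be the sign vector of $-V_1^T\tilde\Omega V_2\mathbf 1$. We have
$$\|V_1^T(\tilde\Omega-\Omega)V_2\mathbf 1\|_2^2\le m\|\tilde\Omega-\Omega\|_2^2 .$$
So if $\|\tilde\Omega-\Omega\|_2<Mgl/16$, at most $m/16$ signs are wrong. Averaging (13) over $i$ gives
$$P\big(\mathcal A,\ \|\tilde\Omega-\Omega\|_2\ge Mgl/16\big)\ge0.9-\tfrac{16}{15}\cdot0.52>\tfrac13 .$$
Some $(A,\sigma)$ in $\mathcal A$ therefore has error probability at least $1/3$. Finally, $Mgl\ge c_0^3st_*^{1-q}/2$. ∎

**Proof of Theorem 5.** Let $x$ be the indicator of the vertex and $y$ the indicator of its neighbours. Put
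$$g=\frac{MK^2n^{-\kappa}}{200},\qquad\beta=\frac{2g}{M(1-dg^2)},\qquad\Omega_\pm=\frac M2\big\{I\mp g(xy^T+yx^T)\big\}.$$
Then $gd\le1/200$, $\|\Omega_\pm\|_{L_1}\le M$ and $\|\Omega_+-\Omega_-\|_{L_1}=Mgd$.

Inverting on the span of $x$ and $y$ shows that
$$\Sigma_0=\Omega_\pm^{-1}-\beta(x\pm y)(x\pm y)^T$$
does not depend on the sign. Its eigenvalues lie in $(0,3/M]$.

Let $X$ be a $N(0,\Sigma_0)$ vector plus an independent term. This term is zero with probability $1-1/(3n)$, and otherwise equals $\sqrt{3n\beta}\,(x\pm y)$ times a uniform sign. Then $X$ has covariance $\Omega_\pm^{-1}$. In each coordinate, the two terms have squared $L^{2+\delta}$ norms at most $K^2/5$ and $\beta(3n)^\kappa\le K^2/50$, so (A) holds.

The two samples can be coupled to agree with probability at least $2/3$. Under one of the two laws, the error is thus at least $Mgd/2$ with probability at least $1/3$. ∎

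## 5 Computation

The inequality $\gamma_2(B)\le\beta$ holds exactly when $B$ is the off-diagonal block of a positive semidefinite matrix with diagonal entries at most $\beta$. Hence (2) and the projection onto $\mathcal F$ are semidefinite programs of polynomial size.

Problem (3) becomes convex after the substitution $z_i=u_i^2$ and $T_{ij}=u_iu_jD_{ij}$. Let $\varsigma_{ij}\in\{\pm1\}$ be the sign of $\Theta_{ij}$, chosen arbitrarily at zero. The objective becomes
$$\sum_{i,j}\min\big\{\varsigma_{ij}T_{ij},\ 2|\Theta_{ij}|\sqrt{z_iz_j}-\varsigma_{ij}T_{ij}\big\},$$
which is concave in $(z,T)$. The vector $z$ ranges over the probability simplex. For every $L\in\mathcal L$ we require $T=B_L+N_L$, where
$$|(N_L)_{ij}|\le\lambda L^{2\kappa-1}\sqrt{z_iz_j},\qquad\begin{pmatrix}P_L&B_L\\B_L^T&P_L'\end{pmatrix}\succeq0,\qquad(P_L)_{ii},\,(P_L')_{ii}\le\lambda L^{2\kappa}z_i .$$
Conversely, a feasible $(z,T)$ gives a feasible $(u,D)$ by division, with zero rows and columns where $z_i=0$. The hypograph of $\sqrt{z_iz_j}$ is semidefinite representable, so (3) is also a semidefinite program.

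The whole procedure solves $O(p\log(p+K^2\lambda))$ programs of polynomial size. The analysis above treats them as solved exactly.

## 6 Discussion

When fourth moments fail, the rate of [1] reflects graphs that the truncation bias can imitate. Typical sparse graphs admit a polynomially faster spectral rate under the same moment condition, and one estimator attains both rates. At $\delta=2$ the factor involving $\chi$ equals one, and Theorem 4 shows that this cannot be avoided.

Three limitations remain. The lower bound is sharp only in the range stated in Theorem 4, and we do not claim that the Frobenius bound is optimal. The tuning requires $K$, $\delta$ and $M$. The semidefinite programs are much larger than the linear programs of RCLIME, and we report no simulations.

## A Appendix

**Proof of Lemma 2.** Put $\theta=1+\delta/2$ and $z=\theta+\mathrm iy$. For $x>0$, Perron's formula gives
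$$(x-1)_+=\frac1{2\pi}\int_{\mathbb R}\frac{x^{z}}{z(z-1)}\,dy .$$
To verify it, close the contour to the left when $x\ge1$, collecting the residues $x$ and $-1$. When $x<1$, close it to the right.

Let $f_z(x)=\operatorname{sgn}(x)|x|^z$, with $f_z(0)=0$. Since $x-\psi_h(x)=\operatorname{sgn}(x)\,h\,(|x|/h-1)_+$, we obtain
$$B_{ij}=\frac1{2\pi}\int_{\mathbb R}\frac{h^{1-z}}{z(z-1)}\,\mathbb E\big[f_z(Y_i)f_z(Y_j)\big]\,dy .$$
Fubini's theorem applies because $\mathbb E|Y_iY_j|^\theta<\infty$.

Let $\nu$ be the measure with density $h^{1-\theta}/(2\pi|z||z-1|)$, and let $\phi(y)$ be the phase of $h^{1-z}/(z(z-1))$. Then $B_{ij}$ is the inner product of $\phi f_z(Y_i)$ and $\overline{f_z(Y_j)}$ in the complex space $L^2(P\otimes\nu)$. Since $B_{ij}$ is real, it is also their inner product in the underlying real Hilbert space.

Both vectors have squared norm at most $\nu(\mathbb R)\max_j\mathbb E|Y_j|^{2\theta}$. By the Cauchy–Schwarz inequality,
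$$\nu(\mathbb R)\le\frac{h^{1-\theta}}{2\sqrt{\theta(\theta-1)}}\le\frac{h^{-\delta/2}}{\sqrt{2\delta}}.\qquad∎$$

**Proof of Lemma 4.** Let $F_1$ and $F_2$ be the two quantities bounded in (11). Let $\varepsilon_{ij}$ be independent uniform signs. Symmetrization and the contraction principle [20, Chapter 11], applied to $x\mapsto|x|$, give
$$\mathbb EF_2\le2\,\mathbb E\sup_{\|T\|_{\rm tr}\le1}\sum\varepsilon_{ij}|A_{ij}T_{ij}|\le2\,\mathbb E\sup_{\|T\|_{\rm tr}\le1}\sum\varepsilon_{ij}A_{ij}T_{ij}=2\,\mathbb E\|(\varepsilon_{ij}A_{ij})\|_2 .$$
Symmetrization alone gives the same bound for $\mathbb EF_1$.

Bandeira and van Handel [19] proved that, for a fixed $m\times m$ matrix with entries in $[-1,1]$,
$$\mathbb E\|(\varepsilon_{ij}a_{ij})\|_2\le C\Big(\max_i\|a_{i\cdot}\|_2+\max_j\|a_{\cdot j}\|_2+\sqrt{\log m}\Big).$$
By Chernoff's bound, the largest row or column sum of $A$ has expectation at most $C(d+\log m)$. Hence $\mathbb EF_1$ and $\mathbb EF_2$ are at most $C\sqrt d$.

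Both $F_1$ and $F_2$ are convex and 1-Lipschitz in the Frobenius norm. Such a function of independent $[0,1]$ variables exceeds its mean by $x$ with probability at most $e^{-x^2/2}$ [20, Theorem 6.10]. Take $x=\sqrt{6\log m}$. ∎

**Proof of Lemma 5.** Call a pair $(j,j')$ heavy if $|R_{jj'}|>m^{-1/4}$. The rows of $R$ have Euclidean norm at most 2, so each index has at most $4\sqrt m$ heavy partners. Let $U$ count the elements of $S$ with a heavy partner in $S'$, and define $U'$ symmetrically.

The sum of $R_{jj'}$ over the rectangle formed by these elements has modulus at most $2\sqrt{UU'}\le U+U'$. No other pair in $S\times S'$ is heavy, so the other pairs contribute at most $4l^2m^{-1/4}$. The terms of $\Gamma$ that involve $\frac lm\mathbf 1$ contribute at most $8l^2m^{-1/2}$. Thus
$$|\Gamma|\le U+U'+12\,l^2m^{-1/4}.$$

Given $S$, the variable $U'$ is hypergeometric, with at most $2l$ draws and a marked fraction at most $8l/\sqrt m$. Its moment generating function is at most the corresponding binomial one [21, Theorem 4]. By the Cauchy–Schwarz inequality and symmetry,
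$$\mathbb Ee^{\beta(U+U')}\le\mathbb Ee^{2\beta U'}\le\exp\big(16\,l^2e^{2\beta}/\sqrt m\big)\le\exp\big(16\,l^2m^{-1/4}\big).\qquad∎$$
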